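# When Linear Attention Outperforms Softmax Attention: One Head Against $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention is generally regarded as more expressive than linear attention. Deng, Song, Yuan and Zhou supported this view with datasets on which a softmax network succeeds and the same network with normalized linear attention fails.

In this paper, we reverse their question and count the softmax heads needed to reproduce one normalized linear head. On sequences of length $n$, we give a linear head of dimension $\mathrm{polylog}(n)$ for which the answer is $\sqrt n$, up to polylogarithmic factors. The lower bound allows constant error, unbounded values, and arbitrary token embeddings of quasi-polynomial dimension, as long as the logits are polylogarithmic.

For heads that use only linear projections, we need no bound on the logits. In that case the answer on long sequences is $\sqrt\kappa$ up to a factor $\sqrt{\log\kappa}$, where $\kappa$ is the ratio of the largest score to the smallest.

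## 1 Introduction

Attention is the mechanism by which tokens exchange information in a Transformer [VSP+17]. Linear attention [KVPF20] removes the exponential from this mechanism, which makes the running time linear in the sequence length. A large body of work studies what is lost in the exchange.

Deng, Song, Yuan and Zhou [DSYZ23] make the comparison directly. Their softmax attention is $\mathrm{diag}(E\mathbf 1_n)^{-1}EA_2Y$ with $E=\exp(A_1XA_2^\top)$. Their linear attention is the same expression with $E=A_1XA_2^\top$. In particular, it keeps the normalization, and one entry of its output is
$$
\mathsf{Lin}=\frac{\sum_{j=1}^n s_jv_j}{\sum_{j=1}^n s_j},\qquad s_j=\langle q,k_j\rangle. \tag{1}
$$
Their datasets contain one outlying score, which softmax amplifies and linear attention dilutes.

The roles can be exchanged. Take the scores $(n,\frac{n+1}{2},1,\dots,1)$. Linear attention gives the second token more than $1/5$ of the weight. By the AM–GM inequality, softmax at any inverse temperature $\beta\in\mathbb R$ gives it at most
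$$
\frac{e^{\beta(n+1)/2}}{e^{\beta n}+(n-2)e^{\beta}}\le\frac1{2\sqrt{n-2}}.
$$
A softmax layer has several ways to respond. It can add heads, cancel them against each other with very large values, or embed the tokens nonlinearly. This leads to our question:

> *How many softmax heads does it take to reproduce one normalized linear head?*

### 1.1 Our Result

We start with heads whose logits come from linear projections of the tokens.

**Theorem 1.1** (Projected heads, informal version of Theorems 4.1 and 4.2). *Let the scores range over $[1,\kappa]$, and let $n\ge\kappa^{3/2}$. To approximate Eq. (1) within $0.1$,*

- *$O(\sqrt\kappa)$ softmax heads with an attention sink are sufficient;*
- *$\Omega(\sqrt{\kappa/\log\kappa})$ softmax heads are necessary, for all weights, temperatures and positional encodings.*

In one dimension, a nonlinear embedding removes this obstacle, because $\log(qk)=\log q+\log k$. Our main result shows that embeddings no longer help once the dimension is polylogarithmic.

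**Theorem 1.2** (Arbitrary embeddings, informal version of Section 5). *For every constant $A\ge1$ there is a linear head of dimension $\mathrm{polylog}(n)$ with the following property. Consider softmax layers without positional encodings, with arbitrary token embeddings of dimension at most $\exp(\log^An)$ and token logits at most $\log^An$ in magnitude. To approximate the linear head within $0.1$,*

- *$\widetilde O(\sqrt n)$ heads are sufficient;*
- *$\widetilde\Omega(\sqrt n)$ heads are necessary, however large the values are;*
- *values of magnitude $\exp(\widetilde\Omega(\sqrt n))$ are necessary, even with $\exp(\log^An)$ heads.*

The opposite simulation is cheap in heads. Replacing $\exp$ by a polynomial, as in [AS23], turns a softmax head with polylogarithmic dimension and logits into *one* linear head of quasi-polynomial dimension.

Both theorems concern the output of an attention layer. Section 6 explains why they do not extend to a layer followed by an arbitrary nonlinear decoder.

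## 2 Related Work

**Softmax against linear attention.** The separations we know of favor softmax. Besides [DSYZ23], they include a statistical advantage in single-location regression [DMB+25] and an exponential lower bound on the features of nonnegative kernel attention [Opa26].

In the other direction, softmax with small logits simulates *unnormalized* linear attention with one or two heads [vONR+23, GRS+23]. It also behaves linearly on Gaussian tokens in the long-context limit [BSS26], and [GBB26] studies Gaussian mixtures. Our results show that the normalization in Eq. (1) raises the cost from a constant number of heads to $\widetilde\Theta(\sqrt n)$. The closest earlier idea is the softmax bottleneck [YDSC18], which observes that the logarithm of a mixture can have high rank. That observation concerns exact representation by a single softmax.

**Lower bounds on the number of heads.** The communication bounds of [SHT23] depend on numerical precision. The bounds of [AYB24] apply to heads of lower rank than the target, whereas our heads may have much higher rank than the target. The works [HX26, VDRS26] treat a softmax layer on Boolean inputs as a rational function. Rational degree gives no bound for our problem, since Eq. (1) has rational degree one. The example in Section 1 is related to [YJBL26], which shows that softmax attention has difficulty retrieving the $k$-th largest value.

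**Techniques.** We use symmetrization [MP69] and the discrete Markov inequality [EZ64, RC66] in the manner of [NS94]. Lemma A.1 is a form of Sherstov's pattern matrix method [She11]. Lemma B.1 uses the idea of dual block composition, surveyed in [BT22]. We add two ingredients. The first is a choice of background tokens that holds the softmax denominators nearly fixed. The second is Lemma B.2, which controls cancellation between heads without bounding their values.

**Roadmap.** In Section 3, we give tools and definitions. In Section 4, we treat projected heads as a toy example. In Section 5, we state the main results, which are proved in the appendix. In Section 6, we discuss their limits.

## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_i$ is the $i$-th unit vector. Logarithms are natural unless a base is shown. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides factors $\mathrm{polylog}(n)$. The degree of a polynomial is its total degree.

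### 3.1 Probability and Polynomial Tools

**Lemma 3.1** (Hoeffding bound [Hoe63]). *If $X$ is a sum of $m$ independent variables in $[0,1]$, then each of the events $X\ge\mathbb EX+u$ and $X\le\mathbb EX-u$ has probability at most $\exp(-2u^2/m)$.*

**Fact 3.2** (Discrete Markov inequality).

- ***Part 1.** If $\gamma$ has degree at most $p$ and $|\gamma|\le B$ on $\{0,\dots,m\}$, then $|\gamma(1)-\gamma(0)|\le4Bp^2/m$.*
- ***Part 2.** If $\Gamma$ has degree at most $p$ and $|\Gamma|\le B$ on $\{0,1\}^m$, then $|\frac1m\sum_i\Gamma(e_i)-\Gamma(0)|\le4Bp^2/m$.*

*Proof.* Part 1 is trivial if $p^2>m/2$. Otherwise let $B'=\max_{[0,m]}|\gamma|$. Markov's inequality gives $|\gamma'|\le2p^2B'/m$ on $[0,m]$. Every point is within $1/2$ of an integer, so $B'\le B+B'/2$. Hence $|\gamma'|\le4Bp^2/m$.

For Part 2, the average of $\Gamma$ over strings of Hamming weight $u$ is a polynomial in $u$ of degree at most $p$ [MP69]. We apply Part 1 to it. ∎

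**Fact 3.3** (Interpolation). *Let $P$ be a polynomial of degree at most $H$ in $J$ variables, with $|P|\le B$ on the grid $z^0+\rho\{0,\dots,H\}^J$. Then for all $z\in\mathbb C^J$,*
$$
|P(z)|\le B\cdot\big(2(J+1)(1+\|z-z^0\|_\infty/\rho)\big)^H.
$$

*Proof.* Let $u=(z-z^0)/\rho$. Newton's formula gives $P(z)=\sum_{|\alpha|\le H}\Delta^\alpha P(z^0)\prod_i\binom{u_i}{\alpha_i}$. There are at most $(J+1)^H$ terms. Each finite difference is at most $2^HB$ in magnitude, and each product is at most $(1+\|u\|_\infty)^H$. ∎

**Definition 3.4** (Simple functions). *A function on $[0,1]^J$ is $(t,p)$-simple if it is a finite sum of terms $f(z_S)\prod_{i\notin S}z_i^{\alpha_i}$, where $|S|\le t$, $\sum_i\alpha_i\le p$, and $f$ is arbitrary. The set $S$ may differ between terms.*

**Lemma 3.5** (Taylor truncation). *If the following conditions hold*

- *$S\subseteq[J]$ and $|S|\le t$;*
- *for $h\in[H]$, $Q_h(z)=1+\langle g_h,z\rangle$, where $\sum_{i\in S}\max\{-g_{h,i},0\}\le1/8$ and $\sum_{i\notin S}|g_{h,i}|\le1/4$;*
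- *$P$ is a real polynomial with $|P(z)|\le B$ for all $z\in\mathbb C^J$ with $\|z\|_\infty\le2$;*

*then for every $p$, the function $P/\prod_hQ_h$ is within $B\,3^H2^{-p}$ of a $(t,p)$-simple function on $[0,1]^J$.*

*Proof.* Fix $z\in[0,1]^J$ and multiply its coordinates outside $S$ by $\xi\in\mathbb C$. For $|\xi|\le2$, each $Q_h$ has real part at least $1-1/8-1/2>1/3$. So the quotient is holomorphic in $\xi$ on this disc and is bounded by $B3^H$.

By Cauchy's estimate, its $j$-th Taylor coefficient is at most $B3^H2^{-j}$. This coefficient is a homogeneous polynomial of degree $j$ in the coordinates outside $S$, with coefficients depending on $z_S$. We keep the terms $j\le p$ and set $\xi=1$. ∎

### 3.2 Definitions of Functions

An input consists of a query $q\in\mathbb R^d$ and $n\ge2$ tokens $(k_j,v_j)\in\mathbb R^d\times[0,1]$. The linear head $\mathsf{Lin}$ is given by Eq. (1).

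**Definition 3.6** (Softmax layer). *A softmax layer with $H$ heads computes*
$$
\mathsf{Soft}=\sum_{h=1}^H\frac{\sum_{j=0}^ne^{\ell_{h,j}}w_{h,j}}{\sum_{j=0}^ne^{\ell_{h,j}}}.
$$
*For $j\ge1$, the logit $\ell_{h,j}$ and the value $w_{h,j}$ are real functions of $(q,k_j,v_j)$. The index $j=0$ is an optional sink, whose logit and value are arbitrary functions of $q$.*

One output coordinate of multi-head attention has this form, with the output projection absorbed into the values. The logits must be restricted in some way, since otherwise $\ell_{h,j}=\log s_j$ solves the problem.

**Definition 3.7** (Two classes of layers). *The following conditions apply to $j\ge1$.*

- *A layer is **projected** if each $\ell_{h,j}$ is affine in $k_j$ when $q$ and $v_j$ are fixed.*
- *A layer is **$(D,\Lambda)$-embedded** if $\ell_{h,j}=\langle\varphi_{h,j}(q),\psi_{h,j}(k_j,v_j)\rangle$ for arbitrary maps into $\mathbb R^D$, and $|\ell_{h,j}|\le\Lambda$ on the dataset.*

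*A layer is **position-free** if the functions $\ell_{h,j}$ and $w_{h,j}$ do not depend on $j\ge1$.*

Projected layers include the usual bilinear logits with additive or rotary positional encodings. The self-attention and cross-attention of [DSYZ23] are position-free, and their logits are $O(\log n)$ on the datasets of that paper.

### 3.3 Definition of Datasets

**Definition 3.8.**

- *$\mathcal D_\kappa$ is the set of inputs with $s_j=\langle q,k_j\rangle\in[1,\kappa]$ for all $j$.*
- *$\mathcal D_{\rm bool}$ is the set of inputs with $q,k_j\in\{0,1\}^d$ and $v_j\in\{0,1\}$, scored by $s_j=1+100n\langle q,k_j\rangle$.*

*A layer has error $\epsilon$ on a dataset if $|\mathsf{Soft}-\mathsf{Lin}|\le\epsilon$ on all of its inputs.*

The Boolean score is the inner product of $(100nq,1)$ and $(k_j,1)$. Thus $\mathcal D_{\rm bool}$ is a subset of $\mathcal D_\kappa$ in dimension $d+1$, with $\kappa=100nd+1$.

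## 4 Toy Example: Projected Heads

### 4.1 Upper Bound

**Theorem 4.1.** *Let $\kappa>1$ and $\epsilon\in(0,1)$. For all $n$ and $d$, some layer with at most $\sqrt\kappa\log(4/\epsilon)+4$ heads has error $\epsilon$ on $\mathcal D_\kappa$. This layer is projected, position-free and $(d,1)$-embedded.*

*Proof.* Let $p=\lceil\frac12\sqrt\kappa\log(4/\epsilon)\rceil$, and let $T_p$ be the Chebyshev polynomial. Define
$$
R(x)=T_p\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/T_p\Big(\frac{\kappa+1}{\kappa-1}\Big).
$$
Then $R(0)=1$, and $|R|\le2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^p\le\epsilon/2$ on $[1,\kappa]$.

Let $\Psi$ be a polynomial of degree $p$ with $\Psi'(x)=(1-R(x))/x$. Let $\mu_0=\frac1n\sum_js_j$ and $\mu_1=\frac1n\sum_js_jv_j$. We have
$$
|\mu_1\Psi'(\mu_0)-\mathsf{Lin}|=\mathsf{Lin}\cdot|R(\mu_0)|\le\epsilon/2.
$$

Let $Z_\gamma=\frac1n\sum_j\exp(\beta(1+\gamma v_j)s_j)$. As $\beta\to0$, the quantity $(Z_\gamma-1)/\beta$ tends uniformly to $\mu_0+\gamma\mu_1$. Choose $\gamma\in(0,1)$ small, and then $\beta\in(0,\frac1{2\kappa})$ small, so that
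$$
\frac1\gamma\Big(\Psi\big((Z_\gamma-1)/\beta\big)-\Psi\big((Z_0-1)/\beta\big)\Big)
$$
is within $\epsilon/4$ of $\mu_1\Psi'(\mu_0)$.

It remains to approximate a polynomial of degree $p$ in $Z$, for each $Z\in\{Z_0,Z_\gamma\}$. Use the exponents in the definition of $Z$ as token logits. They lie in $[0,1]$. With sink logit $\log(n/\tau)$, sink value $1$ and token values $0$, a head outputs $1/(1+\tau Z)$.

The divided difference of this function of $\tau$ at the nodes $\tau_1,\dots,\tau_{m+1}$ is $(-Z)^m/\prod_{i\le m+1}(1+\tau_iZ)$. It tends uniformly to $(-Z)^m$ as the nodes tend to $0$. So $p+1$ heads approximate any polynomial of degree $p$ in $Z$ arbitrarily well. In total we use $2(p+1)$ heads. ∎

### 4.2 Lower Bound

**Theorem 4.2.** *If the following conditions hold*

- *$\kappa\ge2$, $n\ge\kappa^{3/2}$ and $d\ge1$;*
- *a projected layer with $H$ heads has error $0.1$ on $\mathcal D_\kappa$;*

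*then $H=\Omega(\sqrt{\kappa/\log\kappa})$.*

*Proof.* We may assume that $\kappa$ exceeds a large constant and that $H\le\sqrt\kappa/10$. Fix $q=e_1$ and $k_j=s_je_1$. Positions in $I=[\lfloor n/2\rfloor]$ get $v_j=1$. All other positions get $v_j=0$ and $s_j=1$. For $j\in I$, the logit is now an affine function $\ell_{h,j}(s_j)$.

**Step 1. The base sequence.** Let $a=\lfloor n/(10H\kappa)\rfloor\ge1$. For each head $h$, select the $a$ positions of $I$ with the largest $\ell_{h,j}(\kappa)$. Give all selected positions score $\kappa$. Give the set $I'$ of remaining positions of $I$ score $1$. The total score is at most $1.1n$, so $\mathsf{Lin}\le0.55$.

Let $Z_h$ be the denominator of head $h$ on this sequence. By the choice of the selected positions, $e^{\ell_{h,j}(\kappa)}\le Z_h/a$ for $j\in I'$. Also $n/a\le20H\kappa\le\kappa^2$. Let $\theta=1/(2\log\kappa)$ and $s^*=1+\theta(\kappa-1)$. We have
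$$
\sum_{j\in I'}e^{\ell_{h,j}(s^*)}\le\Big(\sum_{j\in I'}e^{\ell_{h,j}(1)}\Big)^{1-\theta}\Big(\sum_{j\in I'}e^{\ell_{h,j}(\kappa)}\Big)^{\theta}\le Z_h^{1-\theta}(\kappa^2Z_h)^\theta=eZ_h,
$$
where the first step follows from affinity and Hölder's inequality, the second step follows from the preceding bounds, and the last step follows from the choice of $\theta$.

**Step 2. Positions that are light for every head.** Maximize $\sum_jx_j$ over $x\in[0,1]^{I'}$ subject to
$$
\sum_{j\in I'}x_j\big(e^{\ell_{h,j}(1)}+e^{\ell_{h,j}(s^*)}\big)\le Z_h/4\qquad\text{for all }h\in[H].
$$
By Step 1, the constant vector $1/16$ is feasible. An optimal vertex has at most $H$ fractional coordinates. So at least $|I'|/16-H\ge n/40$ of its coordinates equal $1$.

Among those positions, choose $J=\Omega(\kappa/\log\kappa)$ disjoint blocks of size $\lceil5n/(s^*-1)\rceil$. For $z\in\{0,1\}^J$, raise the scores in block $i$ to $s^*$ whenever $z_i=1$. At $z=e_i$ the total score is at least $6n$, so $\mathsf{Lin}\ge0.9$.

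**Step 3. From heads to a polynomial.** Head $h$ now has an affine numerator and the denominator $Z_h(1+\langle g_h,z\rangle)$, where $\|g_h\|_1\le1/4$. Thus $\mathsf{Soft}=P/Q$, with $\deg P\le H$ and $Q=\prod_h(1+\langle g_h,z\rangle)$. Since $|\mathsf{Soft}|\le1.1$, we have $|P|\le1.1\cdot(5/4)^H$ on $\{0,1\}^J$.

Apply Lemma 3.5 to $1/Q$, with $S=\emptyset$, $t=0$ and $p=2H+7$, and multiply the resulting polynomial by $P$. This gives a polynomial $\Gamma$ of degree at most $3H+7$ that is within $0.01$ of $\mathsf{Soft}$ on $\{0,1\}^J$. Hence $|\Gamma|\le1.2$, and $\Gamma(e_i)-\Gamma(0)\ge0.13$ for all $i$. Fact 3.2 gives $0.13\le4.8(3H+7)^2/J$, which proves the theorem. ∎

## 5 Main Results

An embedded logit need not be affine in the score, so Step 1 above is no longer available. Instead we choose a query that hides the relevant coordinates from all the embeddings.

**Theorem 5.1** (Main result). *There is an absolute constant $C$ for which the following is true. If the following conditions hold*

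- *a $(D,\Lambda)$-embedded layer with $H$ heads has error $0.1$ on $\mathcal D_{\rm bool}$, where $\Lambda\ge1$;*
- *$d\ge(\Lambda\log(nHD))^C$;*
- *$L=\log(nH)$, and $W$ is the largest magnitude of a value $w_{h,j}$ on the dataset;*

*then we have*

- ***Part 1.** If the layer is position-free, then $H=\Omega\big(\sqrt n/(\Lambda L^5)\big)$.*
- ***Part 2.** If the layer is position-free, then $\log(2+W)=\Omega\big(\sqrt n/(\Lambda L^5)\big)$.*
- ***Part 3.** With arbitrary dependence on position, $HW=\Omega(n/L^5)$.*

Theorem 4.1 gives a position-free $(d+1,1)$-embedded layer for $\mathcal D_{\rm bool}$ with $O(\sqrt{nd})$ heads. Taking $d$ to be a sufficiently large power of $\log n$ therefore proves Theorem 1.2.

At the dimensions and logit sizes used in [DSYZ23], the separation is exponential.

**Corollary 5.2.** *Let $d\ge n^{0.02}$ and $\Lambda=O(\log n)$. If a position-free $(D,\Lambda)$-embedded layer with $W\le\exp(n^{0.4})$ has error $0.1$ on $\mathcal D_{\rm bool}$, then $HD\ge\exp(n^{\Omega(1)})$ for large $n$.*

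*Proof.* Suppose $\log(HD)\le n^c$ for a sufficiently small constant $c>0$. Then Theorem 5.1 applies. Part 2 gives $\log(2+W)\ge n^{1/2-5c-o(1)}$, which contradicts the bound on $W$. ∎

## 6 Conclusion

A normalized linear head cannot always be replaced by a few softmax heads. For two classes of softmax layers, we determined the number of heads up to logarithmic factors.

The results have two limits. First, they concern the output of one layer. In the proof of Theorem 4.1, two heads already determine $Z_0$ and $Z_\gamma$, and a later unit that can divide at high precision recovers $\mathsf{Lin}$ from them. We therefore claim no lower bound for complete Transformers or for classification with unrestricted weights. Second, Theorem 5.1 needs the logits to be at most a small power of $d$. Layers with both arbitrary embeddings and unbounded logits remain open.

## Appendix

**Roadmap.** In Section A, we find a query for which each head notices only a small fraction of the keys that matter. In Section B, we study sums of fractions whose denominators each depend strongly on few variables. In Section C, we prove Theorem 5.1.

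Throughout the appendix we set
$$
t=\lceil\log_2(8H)\rceil,\qquad J=40t^2,\qquad\eta=\frac1{10J},\qquad I=[\lfloor n/2\rfloor].
$$
We may assume $n\ge C_0L^5$ for a large constant $C_0$. Otherwise all three parts are trivial, since $H\ge1$, $\log(2+W)\ge\log2$, and the input with all $v_j=1$ forces $HW\ge0.9$.

## A Property of Dataset

Let $m=\lfloor(d/4)^{1/3}\rfloor$. Arrange $4m^3$ coordinates in $m$ rows of length $4m^2$, and set all remaining coordinates to zero. We only use queries $q$ that have exactly one $1$ in each row $a$, say in column $i_a$. For such a query and $u\in\{0,1\}$, let $\nu_u$ be the uniform distribution on keys with $\langle q,k\rangle=u$.

**Lemma A.1.** *Let $V$ be a linear space of functions of the key, with $\dim V\le r$. Let $p=\lceil\log_2(rm)\rceil$. Then there is a query $q$ such that every $T\in V$ with $0\le T\le1$ satisfies*
$$
|\mathbb E_{\nu_1}T-\mathbb E_{\nu_0}T|\le10p^2/m.
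$$

*Proof.* Work in $L^2$ of the uniform distribution on keys. For a set $U$ of coordinates, let $\chi_U$ be the parity character, and let $\omega(U)$ be the norm of its orthogonal projection onto $V$. Then $\sum_U\omega(U)^2=\dim V\le r$. Every $T$ as in the statement satisfies $|\widehat T(U)|\le\omega(U)$.

Choose the columns $i_a$ independently and uniformly. For $S\subseteq[m]$, the set $U_S=\{(a,i_a):a\in S\}$ is uniform over $(4m^2)^{|S|}$ distinct sets. We have
$$
\mathbb E\sum_{|S|>p}\omega(U_S)\le\sum_{j>p}\binom mj\frac{\sqrt r}{(2m)^j}\le\sqrt r\,2^{-p}\le\frac1m,
$$
where the first step follows from Cauchy–Schwarz, the second step follows from $\binom mj\le m^j$, and the last step follows from the choice of $p$. Fix a query for which the sum is at most $1/m$.

For $y\in\{0,1\}^m$, let
$$
\Gamma(y)=\mathbb E[T(k)\mid k_{a,i_a}=y_a\text{ for all }a]=\sum_{S\subseteq[m]}\widehat T(U_S)\chi_S(y).
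$$
Then $\mathbb E_{\nu_0}T=\Gamma(0)$ and $\mathbb E_{\nu_1}T=\frac1m\sum_a\Gamma(e_a)$. Truncating $\Gamma$ at degree $p$ changes it by at most $1/m$. Fact 3.2 with $B=2$ bounds the difference of the two expectations by $8p^2/m+2/m$. ∎

Once $q$ is fixed, we write $\ell_{h,j}(k)$ for the logit of the token $(k,1)$.

**Lemma A.2.** *Under the conditions of Theorem 5.1, there are a query $q$ and thresholds $\lambda_h\in[-\Lambda,\Lambda]$ such that, for every head $h$ and for $j$ uniform in $I$,*

- ***Part 1.** $\Pr_{j,\,k\sim\nu_0}[\ell_{h,j}(k)\ge\lambda_h]\ge\eta$ and $\Pr_{j,\,k\sim\nu_0}[\ell_{h,j}(k)>\lambda_h]\le\eta$;*
- ***Part 2.** $\Pr_{j,\,k\sim\nu_1}[\ell_{h,j}(k)>\lambda_h+1]\le4\eta$.*

*Proof.* Let $K=\lceil8\Lambda^2\log(1/\eta)\rceil$. For each pair $(h,j)$, take all monomials of degree at most $K$ in the coordinates of $\psi_{h,j}(k,1)$. Let $V$ be the span of all these functions. It does not depend on the query, and its dimension is at most $r=nH(D+1)^K$.

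Both $\log r$ and $1/\eta$ are bounded by a fixed polynomial in $\Lambda\log(nHD)$. So $10p^2/m\le\eta$ in Lemma A.1 when $C$ is large enough. We take $q$ from that lemma.

**Proof of Part 1.** Take $\lambda_h$ to be the largest number that satisfies the first inequality. The second inequality follows from maximality.

**Proof of Part 2.** For $x\in[-\Lambda,\Lambda]$, define
$$
B_h(x)=\Pr\Big[\mathrm{Bin}\Big(K,\frac{x+\Lambda}{2\Lambda}\Big)\ge K\cdot\frac{\lambda_h+1/2+\Lambda}{2\Lambda}\Big].
$$
This is a polynomial of degree at most $K$, with values in $[0,1]$. By Lemma 3.1, it is at most $\eta$ for $x\le\lambda_h$, and at least $1-\eta$ for $x\ge\lambda_h+1$.

The function $T(k)=\mathbb E_jB_h(\ell_{h,j}(k))$ lies in $V$. Part 1 gives $\mathbb E_{\nu_0}T\le2\eta$, so Lemma A.1 gives $\mathbb E_{\nu_1}T\le3\eta$. The required probability is therefore at most $3\eta/(1-\eta)\le4\eta$. ∎

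## B Sums of Fractions

For an integer $M\ge1$, let $\mathcal G=\{0,\frac1M,\dots,1\}^J$.

### B.1 Simple Functions Need High Degree

**Lemma B.1.** *If the following conditions hold*

- *$F$ is $(t,p)$-simple, and $|F|\le1.2$ on $\mathcal G$;*
- *$F(e_i/M)-F(0)\ge0.27$ for all $i\in[J]$;*

*then $p^2\ge M/(64J)$.*

*Proof.* Let $\delta=4p^2/M$. Give the polynomials of degree at most $p$ the maximum norm on $\{0,\dots,M\}$. By Fact 3.2, the functional $\gamma\mapsto\gamma(1)-\gamma(0)$ has norm at most $\delta$. By Hahn–Banach, it is represented by a signed measure $\omega^+-\omega^-$ on $\{0,\dots,M\}$ of total variation at most $\delta$. It vanishes on constants, so $\omega^+$ and $\omega^-$ have equal mass, at most $\delta/2$.

Add a unit mass at $0$ to $\omega^+$, add a unit mass at $1$ to $\omega^-$, and normalize both. We obtain probability distributions $\alpha_0$ and $\alpha_1$ with equal moments up to degree $p$, and with $\alpha_b(\{b\})\ge1-\delta/2$.

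For $b\in\{0,1\}^J$, draw $u_i\sim\alpha_{b_i}$ independently and set $\Gamma(b)=\mathbb EF(u/M)$. Since the moments match, the expectation of a term $f(z_S)\prod_{i\notin S}z_i^{\alpha_i}$ depends only on $b_S$. Hence $\Gamma$ is a polynomial of degree at most $t$ on $\{0,1\}^J$, and $|\Gamma|\le1.2$.

Also $\Pr[u\ne b]\le J\delta/2$, so $|\Gamma(b)-F(b/M)|\le1.2J\delta$. Fact 3.2 now gives
$$
0.27-2.4J\delta\le4.8t^2/J=0.12.
$$
Thus $J\delta\ge1/16$, as required. ∎

### B.2 Cancellation Between Heads

Individual fractions can be arbitrarily large while their sum stays bounded. The next lemma shows that such cancellation is confined to groups of nearly equal denominators.

**Lemma B.2.** *If the following conditions hold*

- *$F=\sum_{h=1}^HP_h/Q_h$, where $P_h$ is affine and $Q_h(z)=1+\langle g_h,z\rangle$;*
- *$-\frac1{8J}\le g_{h,i}\le G$ for all $h$ and $i$, where $G\ge1$;*
- *for each $h$ there is a set $S_h$ of size at most $t$ with $g_{h,i}\le\frac1{8J}$ for all $i\notin S_h$;*
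- *$M\ge H$, and $|F|\le2$ on $\mathcal G$;*

*then $F$ is within $0.01$ of a $(t,p)$-simple function on $[0,1]^J$, where $p=O(H\log\Xi)$ and $\Xi=2HJGM$.*

*Proof.* **Step 1. The common numerator.** The polynomial $P=F\prod_hQ_h$ has degree at most $H$, and $|P|\le2(1+JG)^H$ on $\mathcal G$. By Fact 3.3,
$$
|P(z)|\le\Xi^{O(H)}(1+\|z\|_\infty)^H\qquad\text{for all }z\in\mathbb C^J. \tag{2}
$$

**Step 2. Clusters.** Let $\delta=1/(8JH)$. Join $h$ and $h'$ if $\|g_h-g_{h'}\|_\infty\le\delta$, and call the connected components clusters. A cluster $\mathcal C$ has diameter at most $1/(8J)$. Let $S_{\mathcal C}$ be the set $S_h$ of one of its members. Then every member satisfies $|g_{h,i}|\le1/(4J)$ for $i\notin S_{\mathcal C}$.

Write $P_h/Q_h=P_h(0)+\langle b_h,z\rangle/Q_h$. Then
$$
F=F(0)+\sum_{\mathcal C}F_{\mathcal C},\qquad F_{\mathcal C}(z)=\sum_{h\in\mathcal C}\frac{\langle b_h,z\rangle}{Q_h(z)}.
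$$

**Step 3. Directions that separate the clusters.** Let $\sigma=\delta/H^2$, and draw $y^0$ uniformly from $[0,1]^J$. If $h$ and $h'$ lie in different clusters, then $g_h-g_{h'}$ has a coordinate of magnitude greater than $\delta$. So $|\langle g_h-g_{h'},y^0\rangle|<\sigma$ with probability at most $2\sigma/\delta$. There are fewer than $H^2/2$ pairs, so we can fix a $y^0$ for which none of these events occurs.

Let $\mathcal G'=y^0+\frac{\sigma}{4HJG}\{0,\dots,H\}^J$. Every $y\in\mathcal G'$ lies in $[0,2]^J$ and satisfies $|\langle g_h-g_{h'},y\rangle|\ge\sigma/2$ for all such pairs.

**Step 4. Each cluster is bounded.** Fix $y\in\mathcal G'$, and let $a_h=\langle g_h,y\rangle\in[-1/4,2JG]$. Consider the rational function
$$
f(\zeta)=F(y/\zeta)=F(0)+\sum_h\frac{\langle b_h,y\rangle}{\zeta+a_h}=\frac{\zeta^HP(y/\zeta)}{\prod_h(\zeta+a_h)}.
$$
Let $U$ be the union of the open discs of radius $\sigma/4$ centered at $-a_h$ for $h\in\mathcal C$. By Step 3, it contains no point $-a_h$ with $h\notin\mathcal C$. Also $|1-\zeta|\ge1/2$ on its closure. The residue theorem gives
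$$
F_{\mathcal C}(y)=\frac1{2\pi\mathrm i}\oint_{\partial U}\frac{f(\zeta)}{1-\zeta}\,d\zeta.
$$
On $\partial U$ we have $|\zeta|\le2JG+1$, and $|\zeta+a_h|\ge\sigma/4$ for every $h\in[H]$. So Eq. (2) gives $|f|\le\Xi^{O(H)}$ there. The boundary has length at most $\pi H\sigma/2$. Hence $|F_{\mathcal C}(y)|\le\Xi^{O(H)}$.

**Step 5. Truncation.** The polynomial $F_{\mathcal C}\prod_{h\in\mathcal C}Q_h$ has degree at most $H$ and is bounded by $\Xi^{O(H)}$ on $\mathcal G'$. The spacing of $\mathcal G'$ is $\Xi^{-O(1)}$. By Fact 3.3, this polynomial is bounded by $\Xi^{O(H)}$ at all complex $z$ with $\|z\|_\infty\le2$.

We apply Lemma 3.5 to each $F_{\mathcal C}$ with the set $S_{\mathcal C}$. The total error is $\Xi^{O(H)}2^{-p}$, which is at most $0.01$ for some $p=O(H\log\Xi)$. ∎

## C Proof of Theorem 5.1

Fix $q$ and the thresholds $\lambda_h$ from Lemma A.2. We use three kinds of tokens:

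- a *filler* is the token $(0,0)$, which has score $1$;
- a *background* token is $(k,1)$ with $\langle q,k\rangle=0$, which has score $1$;
- a *marked* token is $(k,1)$ with $\langle q,k\rangle=1$, which has score $1+100n$.

If at least half of the tokens are fillers and the rest are background tokens, then $\mathsf{Lin}\le1/2$. If one token of such a sequence is replaced by a marked token, then $\mathsf{Lin}\ge100/101$. Consequently,
$$
\text{this replacement increases }\mathsf{Soft}\text{ by at least }0.29. \tag{3}
$$
On every input we also have $|\mathsf{Soft}|\le1.1$.

### C.1 Position-Free Layers

Here we write $\ell_h$ for $\ell_{h,j}$. Draw $R=t/\eta=10Jt$ independent keys from $\nu_0$. By Lemma A.2, the probability that all of them have $\ell_h<\lambda_h$ is at most $e^{-t}\le1/(8H)$.

Also draw independent keys $k^{(1)},\dots,k^{(J)}$ from $\nu_1$, and let $S_h=\{i:\ell_h(k^{(i)})>\lambda_h+1\}$. Then
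$$
\Pr[|S_h|\ge t]\le(4\eta J)^t\le1/(8H).
$$
By a union bound, we can fix keys for which neither event occurs for any head.

The base sequence has $a=\lfloor n/(2R)\rfloor$ background copies of each of the $R$ keys, and fillers elsewhere. Let $Z_h$ be the denominator of head $h$ on this sequence, and let $\ell_h^{\rm fill}$ be its logit for a filler. Then
$$
Z_h\ge ae^{\lambda_h}\qquad\text{and}\qquad Z_h\ge ae^{\ell_h^{\rm fill}}. \tag{4}
$$

Let $M=\lfloor a/(24J)\rfloor=\Omega(n/t^5)$. For $z\in\mathcal G$, replace $Mz_i$ fillers by the marked token $(k^{(i)},1)$, for each $i\in[J]$. Divide the numerator and the denominator of head $h$ by $Z_h$. The output of the layer becomes $F(z)=\sum_hP_h(z)/(1+\langle g_h,z\rangle)$, where $P_h$ is affine and
$$
g_{h,i}=M\big(e^{\ell_h(k^{(i)})}-e^{\ell_h^{\rm fill}}\big)/Z_h.
$$
By Eq. (4), we have $-\frac1{8J}\le g_{h,i}\le G:=e^{2\Lambda}$. For $i\notin S_h$ we have $g_{h,i}\le eM/a\le\frac1{8J}$.

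Suppose that $F$ is within $0.01$ of a $(t,p)$-simple function. By Eq. (3), that function satisfies the conditions of Lemma B.1. Therefore
$$
p\ge\sqrt{M/(64J)}=\Omega(\sqrt n/L^{7/2}). \tag{5}
$$

**Proof of Part 1.** If $H>M$, the bound already holds. Otherwise Lemma B.2 gives such an approximation with $p=O(H(\Lambda+L))=O(H\Lambda L)$. The bound follows from Eq. (5).

**Proof of Part 2.** We have $|P_h(0)|\le W$. By Eq. (4), each linear coefficient of $P_h$ is at most $2GW$ in magnitude. So $|P_h(z)|\le5JGW$ at all complex $z$ with $\|z\|_\infty\le2$.

Apply Lemma 3.5 to each head separately, with the set $S_h$. The total error is at most $15HJGW\cdot2^{-p}$. Hence we can take $p=O(\Lambda+L+\log(2+W))=O(\Lambda L\log(2+W))$. The bound follows from Eq. (5).

### C.2 Layers with Positional Information

**Proof of Part 3.** Put background tokens with independent keys from $\nu_0$ at the positions of $I$, and fillers elsewhere. Independently draw $J$ pairs $(j_i,k^{(i)})$, with $j_i$ uniform in $I$ and $k^{(i)}\sim\nu_1$. Let $S_h$ contain $i$ if $\ell_{h,j_i}$ exceeds $\lambda_h+1$ on $k^{(i)}$ or on the background key at position $j_i$. We bound three kinds of bad events.

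- Two of the positions $j_i$ coincide. This has probability at most $J^2/|I|\le1/8$.
- Head $h$ has fewer than $\eta|I|/2$ background tokens with logit at least $\lambda_h$. By Lemmas A.2 and 3.1, this has probability at most $\exp(-\eta^2|I|/2)\le1/(8H)$.
- The positions are distinct and $|S_h|\ge t$. Keys at distinct positions are independent, so by Lemma A.2 this has probability at most $(5\eta J)^t\le1/(8H)$.

Fix an outcome in which no bad event occurs. For $z\in\{0,1\}^J$, put the marked token $(k^{(i)},1)$ at position $j_i$ whenever $z_i=1$. For every $z$, the denominator of head $h$ is at least
$$
(\eta|I|/2-J)e^{\lambda_h}\ge\eta ne^{\lambda_h}/10.
$$

Undoing the replacements outside $S_h$ changes this denominator by at most $2Je^{\lambda_h+1}$. It changes the numerator by at most $2JWe^{\lambda_h+1}$. So head $h$ is within $O(JW/(\eta n))$ of a function of $z_{S_h}$ alone. Summing over the heads, $\mathsf{Soft}$ is within $O(HWt^4/n)$ of a polynomial of degree at most $t$ on $\{0,1\}^J$.

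If this distance were at most $0.01$, then Eq. (3) and Fact 3.2 would give $0.27\le4.8t^2/J=0.12$, a contradiction. Hence $HW=\Omega(n/t^4)$, which implies Part 3. ∎

## References

- [AS23] J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- [AYB24] N. Amsel, G. Yehudai and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153.
- [BSS26] N. Barnfield, S. Sen and P. Sur. Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872.
- [BT22] M. Bun and J. Thaler. Approximate degree in classical and quantum computing. *Foundations and Trends in Theoretical Computer Science*, 2022.
- [DMB+25] O. Duranthon, P. Marion, C. Boyer, B. Loureiro and L. Zdeborová. Statistical advantage of softmax attention: insights from single-location regression. arXiv:2509.21936.
- [DSYZ23] Y. Deng, Z. Song, K. Yuan and T. Zhou. Why softmax attention outperforms linear attention. arXiv:2310.11685.
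- [EZ64] H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 1964.
- [GBB26] S. Gabet, E. Boursier and C. Boyer. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798.
- [GRS+23] A. Giannou et al. Looped transformers as programmable computers. ICML, 2023.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- [HX26] D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243.
- [KVPF20] A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs. ICML, 2020.
- [MP69] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- [NS94] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- [Opa26] V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.
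- [RC66] T. J. Rivlin and E. W. Cheney. A comparison of uniform approximations on an interval and a finite subset thereof. *SIAM Journal on Numerical Analysis*, 1966.
- [She11] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.
- [SHT23] C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- [VDRS26] K. Viswanathan, P. Dimitrov, S. Rocca and S. Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341.
- [vONR+23] J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
- [VSP+17] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
- [YDSC18] Z. Yang, Z. Dai, R. Salakhutdinov and W. W. Cohen. Breaking the softmax bottleneck. ICLR, 2018.
- [YJBL26] P. Yu, H. Jiang, Z. Bao and Q. Li. InfoFlow: a framework for multi-layer transformer analysis. arXiv:2605.17930.
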